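\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\Reals{{\mathbb R}}
\def\Exp{{\mathbf E}}
\def\dif{\,\mathrm{d}}
\def\tp{{\mathsf T}}

\begin{document}

\title{Function approximation by neural stochastic differential equations\\
without transition densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural stochastic differential equation (SDE) realizes a function of its initial condition as the expected value of a linear readout. Veeravalli and Raginsky bounded the variance that governs the approximation of such a function by finite sums, in terms of the stability of the noiseless flow. Their proof rests on Sheu's estimates for the transition density. We give a short, self-contained proof in which no density appears. Once an exponentially filtered copy of the noise is subtracted from the state, what remains solves a perturbed ordinary differential equation, and the It\^o isometry bounds the perturbation. The argument does not use ellipticity, gives explicit constants, and removes the factor with exponent proportional to the dimension.
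\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A function of the form $F(x) = \Exp[\Phi(x)]$, where $\Phi$ is a random function, can be approximated by averaging $N$ independent copies of $\Phi$. For any probability measure $\pi$ on the inputs, the average $\hat F_N$ satisfies
\begin{align*}
	\Exp\|F - \hat F_N\|^2_{L^2(\pi)} = \frac{V_\pi(F)}{N}, \qquad V_\pi(F) := \int {\rm var}[\Phi(x)]\,\pi(\mathrm{d}x).
\end{align*}
This identity underlies Maurey's empirical method, which \citet{Barron93} applied to neural nets with one hidden layer. It reduces the question of approximation rates to a variance estimate.

\citet{VR23} carried out this estimate when $\Phi(x)$ is a linear readout of a $d$-dimensional diffusion started at $x$ and run for time $T$. Their main theorem bounds $V_\pi(F)$ through a quantity $S_T(f)$ that measures the sensitivity of the flow of the drift $f$ to its initial condition. The proof has three steps. A theorem of \citet{Sheu91} bounds the transition density in terms of the value of a minimum-energy control problem. Nonlinear variation of parameters bounds this value from below. Finally, the resulting Gaussian majorant is integrated. Nearly all of the difficulty lies in the first step, a pointwise estimate for the fundamental solution of a parabolic equation, obtained by stochastic control methods.

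In this paper, we prove the variance bound by working with the paths of the diffusion. We split the state into a filtered noise term and a continuously differentiable remainder. The It\^o isometry handles the first, and a metric form of variation of parameters, proved below in a few lines, handles the second. The density estimate, the control problem, and the Gaussian integral all drop out. The outcome is
\begin{align*}
	V_\pi(F) \le 4(1+2LT)\,|\alpha|^2\lambda_1 d\, S_T(f),
\end{align*}
where $\alpha$ is the readout vector, $L$ is a Lipschitz constant of $f$, and $\lambda_1$ bounds the noise covariance. The inequality of Veeravalli and Raginsky follows at once, with explicit polynomial constants.

Both devices are classical. Subtracting an Ornstein--Uhlenbeck process to obtain a random ODE is standard in the theory of random attractors \citep{CF94,IS01}; in a related spirit, \citet{Birrell26} uses an auxiliary process to trade a change of diffusion matrix for a change of drift. Our deterministic lemma is a version of the error estimate for Lipschitz semigroups in \citet[Chapter~2]{Bressan00}. It plays the role that the Alekseev--Gr\"obner formula \citep[Section~I.14]{HNW93} plays in the original proof. Our contribution is to observe that these two devices suffice.

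Two other ways of comparing a diffusion with its noiseless flow require more information than $S_T(f)$ provides. Stochastic contraction arguments \citep{PTS09,JLC24} use a pointwise bound on the matrix measure of the Jacobian of $f$, and the resulting estimates can grow exponentially in $T$ while $S_T(f)$ stays bounded (see Section~\ref{ssec:example}). Stochastic Alekseev--Gr\"obner formulas \citep{HHJM18,DMS19} involve second derivatives of the flow, which need not exist for a Lipschitz drift.

\paragraph{Notation.} We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|$ for the spectral norm, and $I_d$ for the identity matrix. For a random vector $\xi$, we put $\|\xi\|_2 := (\Exp|\xi|^2)^{1/2}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The model and some background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

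Fix $T>0$ and $\alpha \in \Reals^d$. Let $X$ be a weak or strong solution of
\begin{align}\label{eq:SDE}
	\mathrm{d}X_t = f(X_t)\dif t + g(X_t)\dif W_t, \qquad X_0 = x,\quad 0 \le t \le T,
\end{align}
where $W$ is a standard $d$-dimensional Brownian motion and $f : \Reals^d \to \Reals^d$, $g : \Reals^d \to \Reals^{d\times d}$ are measurable. The realized function and its variance constant are
\begin{align*}
	F(x) = \Exp[\langle\alpha,X_T\rangle \mid X_0 = x], \qquad
	V_\pi(F) = \int_{\Reals^d}{\rm var}[\langle\alpha,X_T\rangle \mid X_0 = x]\,\pi(\mathrm{d}x).
\end{align*}
We need only the following:

\begin{assumption}\label{as:main}
There are constants $L \ge 0$ and $\lambda_1 > 0$ such that $f$ is $L$-Lipschitz and $a(x) := g(x)g(x)^\tp \preceq \lambda_1 I_d$ for all $x$.
\end{assumption}

\noindent Let $(\varphi_t)_{t\in\Reals}$ be the flow of $\dot x = f(x)$, and let $\ell(t)$ be the least Lipschitz constant of $\varphi_t$. Equivalently, $\ell(t)$ is the supremum of the norm of the Jacobian of $\varphi_t$ over the points where it exists. As a supremum of continuous difference quotients, $\ell$ is measurable. Define
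\begin{align*}
	S_T(f) := \int_0^T \ell(t)^2 \dif t, \qquad R := \int_0^T \ell(t)\dif t, \qquad s := \int_0^T e^{-2Lt}\dif t.
\end{align*}
By Gr\"onwall's inequality, both $\varphi_t$ and its inverse $\varphi_{-t}$ are $e^{Lt}$-Lipschitz for $t \ge 0$. Hence $e^{-Lt} \le \ell(t) \le e^{Lt}$, and
\begin{align}\label{eq:s}
	s \le S_T(f), \qquad s \le R, \qquad 2Ls \le 1, \qquad T/s \le 1+2LT.
\end{align}
The last two inequalities are trivial if $L=0$. Otherwise they follow from $2Ls = 1-e^{-2LT}$ and $e^{2LT} \ge 1+2LT$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The bound of Veeravalli and Raginsky}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\citet[Theorem~4.1]{VR23} assume in addition that $a$ is Lipschitz and that $a \succeq \lambda_0 I_d$ for some $\lambda_0 \in (0,\lambda_1]$. Their conclusion is
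\begin{align}\label{eq:VR}
	V_\pi(F) \le k_2|\alpha|^2\left(\frac{\lambda_1}{c_2\lambda_0}\frac{S_T(f)}{T}\right)^{d/2}\left(\frac{\lambda_1 d}{c_2}S_T(f) + \int_{\Reals^d}|\varphi_T(x)|^2\pi(\mathrm{d}x)\right).
\end{align}
The positive constants $k_2,c_2$ are not given explicitly, but are described as polynomial in $d$, $\lambda_1/\lambda_0$, $T$, and the Lipschitz constants of $f$ and $a$. They are inherited from the upper bound of \citet{Sheu91} on the transition density,
\begin{align}\label{eq:Sheu}
	p_T(x,y) \le \frac{k_2}{\sqrt{(2\pi T)^d\det a(y)}}\,e^{-c_2 I_T(x,y)},
\end{align}
where $I_T(x,y)$ is the infimum of $\frac12\int_0^T|u(t)|^2\dif t$ over the controls that steer $\dot\xi = f(\xi)+g(\xi)u$ from $x$ to $y$ in time $T$. Our proof of \eqref{eq:VR} does not use \eqref{eq:Sheu}. We return to the latter only in Section~\ref{ssec:constants}, to compare constants.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
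\section{Bounds on the deviation from the noiseless flow}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We estimate the distance to $\varphi_T(x)$ first for an absolutely continuous path and then for the diffusion.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Deterministic bound via the semigroup property}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An error committed at time $t$ is amplified by a factor of at most $\ell(T-t)$ by time $T$:

\begin{lemma}\label{lm:path}
If $f$ is Lipschitz and $\xi : [0,T] \to \Reals^d$ is absolutely continuous, then
\begin{align*}
	|\xi(T) - \varphi_T(\xi(0))| \le \int_0^T \ell(T-t)\,|\dot\xi(t) - f(\xi(t))|\dif t.
\end{align*}
\end{lemma}

\begin{proof}
The path $\psi(t) := \varphi_{T-t}(\xi(t))$ joins $\varphi_T(\xi(0))$ to $\xi(T)$. It is absolutely continuous because $(t,z)\mapsto\varphi_t(z)$ is locally Lipschitz. Let $t \in (0,T)$ be a point where $\xi$ and $\psi$ are differentiable. Since $\psi(t-h) = \varphi_{T-t}(\varphi_h(\xi(t-h)))$, we have, as $h \searrow 0$,
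\begin{align*}
	|\psi(t)-\psi(t-h)| \le \ell(T-t)\,|\xi(t) - \varphi_h(\xi(t-h))| = h\,\ell(T-t)\,|\dot\xi(t)-f(\xi(t))| + o(h).
\end{align*}
Thus $|\dot\psi(t)| \le \ell(T-t)|\dot\xi(t)-f(\xi(t))|$ for almost every $t$, and we integrate.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Mean-square bound via subtraction of filtered noise}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The paths of $X$ are too rough for Lemma~\ref{lm:path}. We therefore subtract a process that has the same martingale part and is kept small by linear damping.

\begin{proposition}\label{prop:dev}
Under Assumption~\ref{as:main}, for every initial condition $x$,
\begin{align*}
	\Exp|X_T - \varphi_T(x)|^2 \le \lambda_1 d\, s\,(1+2LR)^2.
\end{align*}
\end{proposition}

\begin{proof}
Let
\begin{align*}
	U_t := e^{-Lt}\int_0^t e^{Lr}g(X_r)\dif W_r, \qquad Y_t := X_t - U_t.
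\end{align*}
By the It\^o isometry,
\begin{align*}
	\Exp|U_t|^2 = \int_0^t e^{-2L(t-r)}\,\Exp[{\rm tr}\,a(X_r)]\dif r \le \lambda_1 d\, s, \qquad 0 \le t \le T.
\end{align*}
Since $\mathrm{d}U_t = -LU_t\dif t + g(X_t)\dif W_t$, the noise cancels in $Y$. Its paths are continuously differentiable, with $Y_0 = x$ and $\dot Y_t = f(X_t)+LU_t$. Therefore
\begin{align*}
	|\dot Y_t - f(Y_t)| \le |f(X_t)-f(Y_t)| + L|U_t| \le 2L|U_t|.
\end{align*}
Applying Lemma~\ref{lm:path} to the paths of $Y$, we get
\begin{align*}
	|X_T - \varphi_T(x)| \le |U_T| + 2L\int_0^T \ell(T-t)\,|U_t|\dif t.
\end{align*}
Minkowski's inequality now gives $\|X_T-\varphi_T(x)\|_2 \le \sqrt{\lambda_1 d\, s}\,(1+2LR)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Rates of approximation for neural SDEs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

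It remains to express Proposition~\ref{prop:dev} in terms of $S_T(f)$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, for every probability measure $\pi$ on $\Reals^d$,
\begin{align}\label{eq:main}
	V_\pi(F) \le \frac{4T}{s}\,|\alpha|^2\lambda_1 d\,S_T(f) \le 4(1+2LT)\,|\alpha|^2\lambda_1 d\,S_T(f).
\end{align}
In particular, \eqref{eq:VR} holds whenever $0<\lambda_0\le\lambda_1$, $k_2 \ge 4$, and $0 < c_2 \le s/T$. One may take $k_2 = 4$ and $1/c_2 = 1+2LT$.
\end{theorem}

\begin{proof}
By \eqref{eq:s}, we have $1+2LR \le 2R/s$, and by the Cauchy--Schwarz inequality, $R^2 \le T S_T(f)$. Proposition~\ref{prop:dev} thus yields
\begin{align}\label{eq:msq}
	\Exp|X_T-\varphi_T(x)|^2 \le \frac{4\lambda_1 d\,R^2}{s} \le \frac{4T}{s}\,\lambda_1 d\,S_T(f).
\end{align}
Since ${\rm var}[\langle\alpha,X_T\rangle] \le |\alpha|^2\,\Exp|X_T-\varphi_T(x)|^2$ and $T/s \le 1+2LT$, integration over $x$ proves \eqref{eq:main}. For $\lambda_0,k_2,c_2$ as in the statement,
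\begin{align*}
	\frac{4T}{s} \le \frac{k_2}{c_2} \qquad\text{and}\qquad \frac{\lambda_1}{c_2\lambda_0}\frac{S_T(f)}{T} \ge \frac{S_T(f)}{s} \ge 1,
\end{align*}
so \eqref{eq:main} implies \eqref{eq:VR}.
\end{proof}

\begin{remark}
The growth of \eqref{eq:msq} in $d$ and $T$ cannot be improved in general. For $d \ge 2$, write $x = (v,w) \in \Reals^{d-1}\times\Reals$, and take $f(v,w) = (-v,|v|)$ and $g = I_d$. Then $L = \sqrt2$ and $\varphi_t(v,w) = (e^{-t}v,\, w+(1-e^{-t})|v|)$. Hence $\ell(t) \le 2$, and the right-hand side of \eqref{eq:msq} is $O(dT^2)$ for $T \ge 1$. When $X_0 = 0$, the component $v_t$ is centered Gaussian with covariance $\frac12(1-e^{-2t})I_{d-1}$. So $\Exp w_T = \int_0^T\Exp|v_t|\dif t$ is of order $\sqrt d\,T$, whereas $\varphi_T(0) = 0$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The role of the constants}
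\label{ssec:constants}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The proof is now complete. Because the original statement takes $k_2,c_2$ from \eqref{eq:Sheu}, we record how the two sets of constants are related.

First, \eqref{eq:Sheu} does not single out one pair: it remains true when $k_2$ is increased or $c_2$ is decreased. Given any valid pair, the pair $(\max\{k_2,4\},\min\{c_2,s/T\})$ therefore satisfies both \eqref{eq:Sheu} and, by Theorem~\ref{thm:main}, \eqref{eq:VR}. So the two inequalities hold with common constants, as in the original formulation.

Second, polynomial constants cannot actually be obtained from \eqref{eq:Sheu}. Take $f(x) = -Lx$ with $L>0$, and $g = \sqrt{\lambda_1}I_d$. Then
\begin{align*}
	I_T(0,y) = \frac{|y|^2}{2\lambda_1 s}, \qquad p_T(0,y) = (2\pi\lambda_1 s)^{-d/2}e^{-I_T(0,y)}.
\end{align*}
Setting $y=0$ in \eqref{eq:Sheu}, and then letting $|y|\to\infty$, we find
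\begin{align}\label{eq:forced}
	k_2 \ge (T/s)^{d/2}, \qquad c_2 \le 1.
\end{align}
As $T/s>1$, this $k_2$ is exponential in $d$. Theorem~\ref{thm:main} shows that \eqref{eq:VR} nevertheless holds with polynomial constants. Moreover, any pair for which \eqref{eq:Sheu} holds uniformly over the systems with given Lipschitz and ellipticity bounds must obey \eqref{eq:forced}. For such a pair and $d \ge 2$, the right-hand side of \eqref{eq:VR} is at least $|\alpha|^2\lambda_1 d\,S_T(f)^2/s$. On the other hand, $\ell(t) \le \ell(t/2)^2$ gives $R \le 2S_T(f)$, so the first inequality in \eqref{eq:msq} bounds $V_\pi(F)$ by $16$ times this quantity. Thus, for $d \ge 2$, even the best uniform constants in \eqref{eq:Sheu} could not make \eqref{eq:VR} smaller than our bound by more than a factor of $16$.

Finally, one may take \eqref{eq:Sheu} as a hypothesis on a particular system and ask for \eqref{eq:VR} with exactly the same pair. This conditional statement follows from Lemma~\ref{lm:path} by the computation of \citet{VR23}, which we include for completeness. Applied to a controlled trajectory, the lemma and the Cauchy--Schwarz inequality give $|y-\varphi_T(x)|^2 \le 2\lambda_1S_T(f)I_T(x,y)$. Put $\nu := \lambda_1S_T(f)/c_2$ and $K := k_2(\nu/(\lambda_0T))^{d/2}$. Since $\det a \ge \lambda_0^d$, the hypothesis bounds $p_T(x,\cdot)$ by $K$ times the Gaussian density with mean $\varphi_T(x)$ and covariance $\nu I_d$. Hence $V_\pi(F) \le K\nu|\alpha|^2$, which implies \eqref{eq:VR}.

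%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Example: a stochastic net with two layers}
\label{ssec:example}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider the stochastic recurrent net of \citet[Section~4.1]{VR23} in the case where one group of neurons feeds another:
\begin{align*}
	f(v,w) = \Big(-\frac{v}{\tau},\ -\frac{w}{\tau} + B\boldsymbol\sigma(v)\Big), \qquad g = cI_d.
\end{align*}
Here $\tau,c>0$, $B$ is a weight matrix, and $\boldsymbol\sigma$ applies to each coordinate a nondecreasing $C^1$ function $\sigma$ with $\sup\sigma' = \gamma<\infty$. With $b := \gamma\tau\|B\|$, we may take $L = (1+b)/\tau$. The flow is
\begin{align*}
	\varphi_t(v,w) = e^{-t/\tau}(v,w) + \Big(0,\ \int_0^t e^{-(t-r)/\tau}B\boldsymbol\sigma(e^{-r/\tau}v)\dif r\Big).
\end{align*}
It follows that $\ell(t) \le (1+bt/\tau)e^{-t/\tau}$, so $S_T(f)$ is bounded in $T$ and $R \le \tau(1+b)$. Proposition~\ref{prop:dev} and $s \le 1/(2L)$ then give
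\begin{align*}
	V_\pi(F) \le \tfrac92\,|\alpha|^2c^2\tau\,(1+b)^3\,d \qquad\text{for all } T>0.
\end{align*}
By contrast, the supremum of the Euclidean matrix measure of the Jacobian of $f$ (the largest eigenvalue of its symmetric part) equals $(b/2-1)/\tau$. Estimates based on that quantity grow exponentially in $T$ as soon as $b>2$.

\end{document}
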